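# Rounds, Machines and Privacy in the Single-Index Model: Minimax Rates up to Logarithms and the Threshold for Pooled-Sample Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $s$ machines each hold $n$ records from a single-index model and communicate for $r$ rounds under $(\varepsilon,\delta)$-differential privacy, with $\varepsilon\le1$, $\delta\le1/N$ and $N=sn$. We determine the minimax rates for both the index and the link, up to logarithmic factors, for every fixed $r$ and every split $N=sn$. The dimension is fixed, the data are bounded, and public randomness is allowed. The link is nondegenerate with Hölder smoothness $p\ge2$, and the unknown covariate density is bounded below with smoothness $q>1$. The rates follow an explicit recursion that starts at $n^{-1/2}$ and advances one step per round. For fixed $\varepsilon$, polynomially small $\delta$ and $n\asymp N^\beta$, they give a sharp exponent $\beta_r<1/3$. If $\beta>\beta_r$, a private $r$-round estimator of the index has the same normal limit as nonprivate least squares on the pooled sample. If $\beta<\beta_r$, no private $r$-round estimator is uniformly root-$N$ consistent.

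*Key words and phrases:* Differential privacy; Distributed inference; Interactive protocols; Minimax rate; Single-index model.

## 1. Introduction

The single-index model (SIM) writes a regression function as an unknown univariate link applied to an unknown projection of the covariates. With pooled data, the projection can be estimated at the parametric rate and the link at the univariate rate (Härdle, Hall and Ichimura, 1993; Gaïffas and Lecué, 2007).

Wang, Zhang and Liang (2026) ask how much of this survives when the data are distributed and all communication must be private. Without privacy, they prove that an average of local spline estimators has the pooled normal limit if $n\gg N^{5/8}$. With privacy, they prove approximate stationarity of noisy gradient descent, which does not bound the estimation error. They leave open the trade-off among efficiency, privacy and communication. We determine this trade-off, with communication counted in rounds.

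For univariate regression, Cai, Chakraborty and Vuursteen (2024) obtained the minimax rate under distributed privacy constraints. Kormos and van der Vaart (2026) developed semiparametric inference for a given local mechanism. The SIM adds a difficulty, because the statistics worth releasing depend on a direction that is not yet known.

Interaction is known to help in some private problems. Examples include learning linear separators (Daniely and Feldman, 2019), sparse means (Acharya et al., 2022), and vertically partitioned linear regression (Auddy, Cai and Chakraborty, 2026). The closest result is due to Butucea, Rohde and Steinberger (2023), who found different elbows for interactive and noninteractive estimation of a quadratic functional under local privacy. These papers compare interaction with its absence. They do not give a rate for each number of rounds, or describe how local data can substitute for rounds.

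### 1.1 Our contributions

All results concern the bounded, fixed-dimensional model of Section 2.2.

- Theorem 1 gives upper and lower bounds for the index and the link that match up to logarithms. It covers every fixed number of rounds and the whole range from local privacy ($n=1$) to central privacy ($s=1$). The lower bounds allow unlimited messages and reuse of records.
- Theorem 2 gives the sharp exponent of $n$ above which private inference on the index is asymptotically as accurate as pooled least squares. For one round it is
$$\beta_1=\frac{\{d-2\min(p,q)\}_+}{(p+q)(d+1)} .$$
- The two smoothness levels do not compensate for each other. Under local privacy, one round attains the parametric rate, up to logarithms, exactly when $\min(p,q)\ge d/2$.

Several ingredients have antecedents. Our estimating equation is density weighted, in the spirit of Powell, Stock and Stoker (1989). We estimate it with the sign sketches of Alon, Matias and Szegedy (1999). Multiresolution messages around a local estimate appear, without privacy, in Salehkaleybar, Sharifnassab and Golestani (2019). Hiding a parameter shift in a product of nuisance perturbations is familiar from Robins et al. (2009). We iterate that device at increasing frequencies, as in the corrugations of Nash (1954), so that each frequency costs one round.

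### 1.2 Organization

Section 2 states the main results. Section 3 constructs the protocol, and Section 4 constructs the least favorable laws. Section 5 discusses limitations. All proofs are in the Appendix.

### 1.3 Notation

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L_2$ norm, and $C^a$ for the Hölder space of order $a$. The pooled empirical measure is $\mathbb P_N$. Put $p_+=p\vee q$ and $p_-=p\wedge q$.

Constants $c,C$, and those implicit in $\lesssim$, depend only on the model constants, on $r$, and on fixed auxiliary functions. With $\ell=\log(N/\delta)$, both $A\lessapprox B$ and $A=\tilde O(B)$ mean $|A|\le C\ell^CB$. "With high probability" means with probability at least $1-C/N$, uniformly over the model.

## 2. Minimax Theory for the Distributed Single-Index Model

### 2.1 Model and protocols

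Each of $s$ machines holds $n$ records. The $N=sn$ records are independent copies of $(X,Y)\in\mathbb B\times[-1,1]$, where
$$Y=f_0(U)+e,\qquad U=\alpha_0^\top X,\qquad E(e\mid X)=0. \tag{2.1}$$

**Definition 1.** An $r$-round protocol starts from a public random seed $H_0$. In round $t$, each machine publishes a function of its records, its private seed and $H_{t-1}$. These messages are appended to $H_{t-1}$ to form $H_t$. The protocol is $(\varepsilon,\delta)$-private if
$$\Pr(H_r\in E\mid D)\le e^\varepsilon\Pr(H_r\in E\mid D')+\delta$$
for all events $E$ and all pooled datasets $D,D'$ that differ in one record. Estimators are functions of $H_r$.

### 2.2 Assumptions

Fix $p\ge2$, $q>1$, $\kappa\in(0,1)$ and $L_0\ge8$. Let $\mathcal P$ be the set of laws satisfying (2.1) and the following conditions.

**(A1)** $\|\alpha_0\|=1$ and $\alpha_{01}\ge\kappa$.

**(A2)** $\|f_0\|_{C^p[-1,1]}\le L_0$ and $\max_{|u|\le1/2}|f_0'(u)|\ge1/L_0$.

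**(A3)** The density $g_0$ of $X$ with respect to the uniform law on $\mathbb B$ satisfies $g_0\ge1/L_0$ and $\|g_0\|_{C^q}\le L_0$.

Conditions (A1) and (A2) identify the index. The link need not be monotone. The smoothness assumptions of Wang, Zhang and Liang (2026) correspond to $q=p>2$.

### 2.3 Rates for every number of rounds

Define
$$T=sn^2\varepsilon^2,\qquad \Delta_*=(N\wedge T)^{-1/2},\qquad \theta=\frac{p+q}{2p_++d},$$
and
$$\Delta_0=n^{-1/2},\qquad \Delta_t=\big(\Delta_{t-1}^{d-1}/T\big)^{\theta}. \tag{2.2}$$
With $\mu=(d-1)\theta$ and $\Theta_r=\theta(1+\mu+\dots+\mu^{r-1})$, this gives $\Delta_r=T^{-\Theta_r}n^{-\mu^r/2}$. The rates for the index and the link are
$$\mathcal R_r^\alpha=\Delta_*\vee\Delta_r,\qquad
\mathcal R_r^f=N^{-\frac p{2p+1}}\vee T^{-\frac p{2p+2}}\vee\big(\Delta_{r-1}^{d-1}/T\big)^{\frac p{2p+d+1}} .$$

**Theorem 1.** *Fix $r\ge1$. Suppose that $0<\varepsilon\le1$, $0<\delta\le1/N$, and $T$ exceeds a sufficiently large constant. Then*
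$$\mathcal R_r^\alpha\lesssim\inf\sup_{\mathcal P}E\|\hat\alpha-\alpha_0\|\lessapprox\mathcal R_r^\alpha,$$
$$\mathcal R_r^f\lesssim\inf\sup_{\mathcal P}E\|\hat f-f_0\|_{L_2[-1/2,1/2]}\lessapprox\mathcal R_r^f .$$
*The infima are over all $(\varepsilon,\delta)$-private $r$-round protocols and all estimators. One protocol attains both upper bounds.*

In (2.2), a machine's own data act as round zero. The first two terms of $\mathcal R^f_r$ form the univariate rate of Cai, Chakraborty and Vuursteen (2024). The third term is the cost of the uncertainty about the index that remains when the last round begins.

**Remark 1.** For $n=1$, the index is estimable at rate $T^{-1/2}$, up to logarithms, exactly when $\Theta_r\ge1/2$. Since $\Theta_r\to0$ as $d\to\infty$, no fixed number of rounds suffices in all dimensions.

**Remark 2.** Localization below $\Delta_*$ brings no further gain. We have $(d+1)\theta>1$ and $(d+1)(2p+1)\ge2(2p+d+1)$. Hence $h\le\Delta_*$ implies
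$$(h^{d-1}/T)^\theta\le\Delta_*^{(d+1)\theta}\le\Delta_*,\qquad (h^{d-1}/T)^{\frac p{2p+d+1}}\le(N\wedge T)^{-\frac p{2p+1}}. \tag{2.3}$$

### 2.4 Inference with the pooled-sample limit

Let $\tilde X=X-E(X\mid U)$, and put
$$A=E\{f_0'(U)^2\tilde X\tilde X^\top\},\qquad \Sigma=E\{e^2f_0'(U)^2\tilde X\tilde X^\top\},\qquad \beta_r=\frac{(1-2\Theta_r)_+}{2\Theta_r+\mu^r}.$$
Write $A^+$ for the Moore–Penrose inverse.

**Theorem 2.** *Fix $r\ge1$, $\varepsilon\in(0,1]$ and $\beta\in[0,1]$. Let $n\asymp N^\beta$, $\delta\le1/N$ and $\log(1/\delta)=O(\log N)$.*

*(i) If $\beta>\beta_r$, there is an $(\varepsilon,\delta)$-private $r$-round estimator such that, uniformly over $\mathcal P$,*
$$\tilde\alpha-\alpha_0=A^+\,\mathbb P_N\{ef_0'(U)\tilde X\}+o_{\mathbb P}(N^{-1/2}).$$
*Hence $\sqrt N(\tilde\alpha-\alpha_0)\to\mathcal N(0,A^+\Sigma A^+)$ in distribution. The same transcript gives a consistent estimator of this covariance.*

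*(ii) If $\beta<\beta_r$, there is $c>0$ with the following property. For large $N$, every $(\varepsilon,\delta)$-private $r$-round estimator has error at least $N^{-1/2+c}$ with probability at least $1/4$ under some law in $\mathcal P$.*

The limit in (i) is the least squares limit in Theorem 4 of Wang, Zhang and Liang (2026). Indeed, $\mathrm J(\mathrm J^\top A\mathrm J)^{-1}\mathrm J^\top=A^+$ whenever the columns of $\mathrm J$ form a basis of $\alpha_0^\perp$.

For $p=q=2$ and $d=10$, we get $\beta_1=3/22$ and $\beta_2=0$. For $p=q=2$ and $d=100$, we get $\beta_1\approx0.238$, $\beta_2\approx0.042$ and $\beta_3=0$.

## 3. Estimation with Differential Privacy

### 3.1 An estimating equation

Let $\mathbb S=\{\alpha:\|\alpha\|=1,\ \alpha_1\ge\kappa/2\}$. A *weight* is a smooth function $w$ with compact support in the interior of $\mathbb B$. For $v\in\{1,Y,X,XY\}$, let $\rho_v(u)=\rho_v(u;\alpha,w)$ be the density of the signed measure
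$$E\{w(X)\,v\,1(\alpha^\top X\in\cdot)\}.$$
These densities are integrals over hyperplanes. They are therefore bounded in $C^{p_-}$ and Lipschitz in $\alpha$, and $\rho_1,\rho_X$ are bounded in $C^q$. Define
$$\Psi_w(\alpha)=\int(\rho_{XY}\rho_1-\rho_Y\rho_X)\,du,$$
$$G_w(X)=w(X)\{\rho_1(U;\alpha_0,w)X-\rho_X(U;\alpha_0,w)\}.$$

**Lemma 1.** *(i) For every weight,*
$$\Psi_w(\alpha)=-E\{G_wf_0'(U)X^\top\}(\alpha-\alpha_0)+O(\|\alpha-\alpha_0\|^2).$$
*(ii) There are finitely many fixed weights whose stacked function $\Psi$ satisfies $\|\Psi(\alpha)\|\asymp\|\alpha-\alpha_0\|$ on $\mathbb S$.*

Fix a finite family of weights that includes those in (ii). Choose $R\in[1/2,1)$ so that all of them are supported in $R\mathbb B$. Add a weight $w_0\ge0$ that equals one on $R'\mathbb B$, where $R<R'<1$. Let $V$ be the vector of all the products $w(X)v$.

Regard the $\rho_v$ as $2\pi$-periodic, and put $c_k(\alpha)=E(Ve^{-\mathrm ik\alpha^\top X})$. By Parseval's identity, $\Psi_w=\sum_k\mathcal B_w(c_k,c_k)$ for a fixed real-bilinear map $\mathcal B_w$.

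Let $m$ be smooth, even and nonincreasing on $[0,\infty)$, with $m=1$ on $[-1/2,1/2]$ and $m=0$ outside $(-1,1)$. In this section $J$ and $K$ are powers of two. Let $S_K$ be the Fourier multiplier $m(k/K)$. Put $m_1=m$, and put $m_J(k)=m(k/J)-m(2k/J)$ for $J\ge2$. On the integers, $m_J$ is supported in $I_J$, where $I_1=\{0\}$ and $I_J=\{J/4<|k|<J\}$. We use the standard bounds
$$\|\rho-S_K\rho\|_\infty\lesssim K^{-a}\|\rho\|_{C^a},\qquad \Big(\sum_{k\in I_J}\|c_k\|^2\Big)^{1/2}\le CJ^{-p_-}. \tag{3.1}$$

### 3.2 Private queries near an unknown direction

A round starts from *scores* $\tau_j:\mathbb S\to\mathbb R$, one for each machine. They have *accuracy* $h$, a deterministic number with $h\lessapprox1$, if with high probability
$$c\|\alpha-\alpha_0\|-h\le\tau_j(\alpha)\le C\|\alpha-\alpha_0\|+h\quad\text{for all }j,\alpha. \tag{3.2}$$

After the first round, $\tau_j(\alpha)$ is the distance from $\alpha$ to the previous estimate. In the first round, machine $j$ computes its empirical blocks $(c_k)_{k\in I_J}$ for $J\le2n$ and projects each onto the ball in (3.1). It substitutes them into $\sum_{J\le2n}\sum_km_J(k)\mathcal B_w(c_k,c_k)$ and stacks over the weights of Lemma 1(ii). The norm of the result is $\tau_j(\alpha)$. These first-round scores are never published.

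Put
$$h_J=h\vee J^{-1},\qquad M_J=(Jh_J)^{d-1},\qquad \sigma_J^2=JM_J/T.$$
A *query at level $J$* is a public list $\phi_1,\dots,\phi_L$ of trigonometric polynomials with spectrum in $I_J$ and $\|\phi_i\|_\infty\lessapprox1$. Let $\mathcal N_J$ be a maximal $J^{-1}$-separated subset of $\mathbb S$. For $z\in\mathcal N_J$, let $F_{j,z}$ be the average on machine $j$ of the square-summable sequence
$$\Big(VJ^{-|\gamma|}\phi_i^{(|\gamma|)}(z^\top X)X^\gamma/\sqrt{\gamma!}\Big)_{i\le L,\ \gamma\in\mathbb N_0^d}. \tag{3.3}$$

Let $\tau_j^*$ be the $\lceil C_2M_J\rceil$-th smallest value of $\tau_j$ on $\mathcal N_J$, or $+\infty$ if there are fewer points. For every $z\in\mathcal N_J$, machine $j$ publishes
$$\min\Big\{1,\frac{(\tau_j^*-\tau_j(z))_+}{h_J}\Big\}\,\operatorname{clip}(F_{j,z})+\text{noise}. \tag{3.4}$$
Here clip is projection onto a ball of radius $C\ell^C\sqrt L(J^{-1}+n^{-1/2})$. The noise has independent Gaussian real coordinates with standard deviation $C'\ell^{C'}\sqrt{LM_J}/(n\varepsilon)$.

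To *answer* the query at $\alpha$, the server takes the nearest $z\in\mathcal N_J$ and averages (3.4) over machines. It then pairs the average with the sequence $(\{J(\alpha-z)\}^\gamma/\sqrt{\gamma!})_\gamma$.

**Lemma 2.** *For any constant $C_1$, the constants above can be chosen so that the following hold.*

*(i) The first-round scores have an accuracy $h$ with $n^{-1/2}\le h\lessapprox n^{-1/2}$.*

*(ii) A protocol that makes $O(\ell)$ queries is $(\varepsilon,\delta)$-private.*

*(iii) With high probability, whenever $\|\alpha-\alpha_0\|\le C_1/J$, the answers equal the ideal answers*
$$\mathbb P_N\{V\phi_i(\alpha^\top X)\}+\zeta_i(\alpha),\qquad i\le L.$$
*The ideal answers are defined on all of $\mathbb S$. The $\zeta_i(\alpha)$ are centered Gaussian vectors with variances $\tilde O(LM_J/T)$, independent of one another, of the data and of the $\phi_i$.*

### 3.3 The algorithm

Let $K_*$ be the largest $K$ with $\sigma_K\le K^{-p_+}$ and $K^{2p_-+1}\le N$. Let $K_f$ be the largest $K$ with $K\sigma_K^2\le K^{-2p}$ and $K^{2p+1}\le N$. We use two kinds of queries.

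For $J\le2(K_*\vee K_f)$, query the exponentials $e^{-\mathrm iku}$, $k\in I_J$. Given $K$, let $\hat\rho_v$ be the real part of the resulting Fourier series over $|k|<2K$.

For $J\le K_*$, put $L_J=\lceil J^{-2p_-}/\sigma_J^2\rceil$ and draw public independent random signs $\xi_{ik}$. Query the following list twice:
$$\phi_i(u)=J^{-1/2}\sum_k\xi_{ik}\,m_J(k)^{1/2}e^{-\mathrm iku},\qquad i\le L_J.$$
Call the answers $a_{Ji}(\alpha)$ and $a'_{Ji}(\alpha)$. By Hoeffding's inequality, $\max_i\|\phi_i\|_\infty\le C\sqrt\ell$ with high probability. If this public event fails, nothing is sent.

Let $\mathcal H_K$ be the set of real trigonometric polynomials of degree at most $K/8$ whose $C^1$ norm is at most a large constant. Let $\Pi$ denote projection onto the frequencies $|k|\le K/4$. Using the weight $w_0$, define
$$\hat f_{K,\alpha}=\operatorname*{argmin}_{f\in\mathcal H_K}\|\Pi(\hat\rho_Y-f\hat\rho_1)\|_2 .$$
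For each other weight $w$, define
$$\hat\Psi_{w,K}(\alpha)=\sum_{J\le K}\frac J{L_J}\sum_{i\le L_J}\mathcal B_w(a_{Ji},a_{Ji}')-\int\hat f_{K,\alpha}\,(\hat\rho_XS_K\hat\rho_1-\hat\rho_1S_K\hat\rho_X). \tag{3.5}$$
The last term removes the truncation bias that arises when the design is rougher than the link. Let $\hat\Psi_K$ stack (3.5) over the weights of Lemma 1(ii).

> **Algorithm 1. One round.**
>
> **Input:** scores of accuracy $h$, and a large constant $K_0$.
>
> 1. All machines publish (3.4) for all queries simultaneously.
> 2. The server minimizes $\|\hat\Psi_{K_0}\|$ over $\mathbb S$.
> 3. For $K=2K_0,4K_0,\dots,K_*$, the server minimizes $\|\hat\Psi_K\|$ over the points of $\mathbb S$ within $1/K$ of the previous minimizer.
>
> **Output:** the last minimizer $\hat\alpha$, and $\hat f=\hat f_{K_f,\hat\alpha}$.

Steps 2 and 3 require no communication. Minimization to within $1/N$ is sufficient throughout.

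Fix a smooth function $\chi$ with $0\le\chi\le1$ that equals one on $[-R,R]$ and has compact support in $(-R',R')$.

**Lemma 3.** *Suppose that the estimators are computed from ideal answers. With high probability, for all $\alpha\in\mathbb S$ and $8\le K\le K_*\vee K_f$,*
$$\|\chi(\hat f_{K,\alpha}-f_0)\|_2\le C(K^{-p}+\|\alpha-\alpha_0\|)+\tilde O\{K^{1/2}(\sigma_K+N^{-1/2})\}. \tag{3.6}$$
*If also $K\le K_*$, then*
$$\begin{aligned}\|\hat\Psi_{w,K}(\alpha)-\Psi_w(\alpha)-\mathbb P_N(eG_w)\|\le{}&CK^{-q}(K^{-p}+\|\alpha-\alpha_0\|)\\&+\tilde O\big\{K_*^{-p-q}+T^{-1/2}+N^{-1/2}(K^{-1/2}+\|\alpha-\alpha_0\|)\big\}.\end{aligned} \tag{3.7}$$

## 4. Lower Bounds for Interactive Protocols

### 4.1 A chain of single-index laws

Take $Y\in\{-1,1\}$. A triple $(a,f,g)$ defines the law whose density, relative to the uniform law on $\mathbb B\times\{-1,1\}$, is proportional to
$$\nu(x,y)=g(x)\{1+yf(a^\top x)\}.$$

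Suppose that $\Delta_r>\Delta_*$. By (2.3), $\Delta_t>T^{-1/2}$ for all $t\le r$. For $t\ge1$, put $K_t=\Delta_t^{-1/(p+q)}$, so that $K_t^{2p_++d}\Delta_{t-1}^{d-1}=T$. Since $K_t^{2(p+q)}<T$, we have $(K_t\Delta_{t-1})^{d-1}>K_t^{2p_--1}\ge1$. Therefore
$$K_1\ge\sqrt n,\qquad K_{t+1}\ge K_t^{p+q}\ge K_t^3. \tag{4.1}$$
Also, $K_1$ is large because $T$ is large.

Let $\lambda_0=\lambda$ be a small constant, and put $\lambda_t=\lambda_{t-1}^d$ and $b_t=\lambda_t^2\Delta_t$. Starting from $a_{-1}=(1,0,\dots,0)^\top$, draw $a_t$ uniformly from the spherical cap of radius $b_t$ around $a_{t-1}$. Independently, draw $\omega_t$ uniformly from $[K_t,2K_t]$ for $t\ge1$.

Set $f^{(0)}(u)=u/4$ and $g^{(0)}=1$. For $t\ge1$, write $a_t-a_{t-1}=b_tv$, and for $i\le d$ put
$$(A_i,B_i)=\begin{cases}\lambda_t(K_t^{-p}v_i,\ K_t^{-q}),&q\le p,\\ \lambda_t(K_t^{-p},\ K_t^{-q}v_i),&q>p.\end{cases}$$
In both cases $A_iB_i=b_tv_i$. With $\bar f(x)=\int_0^1(f^{(t-1)})'\{(a_{t-1}+zb_tv)^\top x\}\,dz$, define
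$$\begin{aligned}f^{(t)}(u)&=f^{(t-1)}(u)+\sum_{i=1}^dA_i\cos(i\omega_tu),\\ g^{(t)}(x)&=g^{(t-1)}(x)\Big\{1-2\bar f(x)\sum_{i=1}^dB_ix_i\cos(i\omega_ta_t^\top x)\Big\}.\end{aligned} \tag{4.2}$$
The nonoscillating part of the product of the two perturbations exactly cancels the effect of moving the index.

Let $\nu_t$ and $P_t$ correspond to $(a_t,f^{(t)},g^{(t)})$. Let $\nu_t^\circ$ and $P_t^\circ$ be their versions with $a_t=a_{t-1}$, that is, with $v=0$. This gives the chain
$$P_0^\circ,\ P_0,\ P_1^\circ,\ P_1,\ \dots,\ P_r^\circ,\ P_r. \tag{4.3}$$
The law $P_t^\circ$ is determined by $\mathcal G_t=(a_0,\dots,a_{t-1},\omega_1,\dots,\omega_t)$.

**Lemma 4.** *For small $\lambda$, all laws in (4.3) belong to $\mathcal P$. If $t\ge1$ and $P'$ follows $P_t^\circ$ in the chain, their densities differ by $O(\lambda/n)$. Moreover, for every function $\varphi$ with $|\varphi|\le1$,*
$$E\big[\{(P'-P_t^\circ)\varphi\}^2\mid\mathcal G_{t-1}\big]\lesssim\lambda^2/T.$$

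### 4.2 Removing one round

For a private protocol, let $d_t(P,P')$ be the total variation distance between the laws of $H_t$ under $P$ and $P'$.

**Lemma 5.** *Fix a round $t$ and a law $Q$. Let $P,P'$ be random laws whose densities $l,l'$ with respect to $Q$ lie in $[1/2,2]$. Suppose that:*

*(a) $|l'-l|\lesssim\lambda/n$, and $E\{(P'-P)\varphi\}^2\lesssim\lambda^2/T$ for every $|\varphi|\le1$;*

*(b) if $t\ge2$, then $|l-1|\lesssim1/n$;*

*(c) if $t=1$, then $E_Q\sup\prod_{i<n}l(W_i)\lesssim1$, where the $W_i$ are independent records and the supremum is over the possible values of $P$.*

*Then*
$$Ed_t(P,P')\le Ed_{t-1}(P,Q)+Ed_{t-1}(P',Q)+C\lambda.$$

The two lemmas show that $r$ rounds can hardly distinguish $P_r$ from $P_r^\circ$. The latter law carries no information about the last displacement of the index.

## 5. Discussion

Local records and communication rounds serve the same purpose in the SIM. Both shrink the set of directions over which a machine must spread its privacy budget, and (2.2) gives the rate of exchange between them.

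We have not determined the logarithmic factors or the boundary case $\beta=\beta_r$. The protocol uses the smoothness constants and a public seed. It optimizes neither message length nor computation, and we have not studied it numerically. Designs with $q\le1$ and growing dimension are not covered. The lower bounds use binary responses, so they do not settle the submodel with independent Gaussian errors.

## Appendix: Proofs

In the upper bounds we may assume $\ell\le N$, since otherwise the claims are trivial. Concentration bounds are made uniform in $\alpha$ by a union bound over an $N^{-C}$-net of each Voronoi cell of $\mathcal N_J$. On these cells, the empirical and Gaussian processes involved have Lipschitz constants polynomial in $N$ with high probability.

### A.1 Proof of Lemma 1

Define $G_{w,\alpha}$ like $G_w$, with $\alpha$ in place of $\alpha_0$. It is Lipschitz in $\alpha$ and has conditional mean zero given $\alpha^\top X$. Hence
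$$\Psi_w(\alpha)=E(G_{w,\alpha}Y)=E[G_{w,\alpha}\{f_0(\alpha_0^\top X)-f_0(\alpha^\top X)\}].$$
Taylor's formula gives (i).

By (A2), $f_0'$ has constant sign and $|f_0'|\gtrsim1$ on an interval of fixed length centered in $[-1/2,1/2]$. Take small nonnegative radial bumps centered on a fine fixed net of $\mathbb B/2$. For one of them, $\alpha_0^\top x$ lies in that interval throughout its support.

By symmetrization, $\alpha_0^\top\Psi_w(\alpha)$ is a positive constant times
$$\int du\iint_{\alpha^\top x=\alpha^\top x'=u}\{f_0(\alpha_0^\top x)-f_0(\alpha_0^\top x')\}\,\alpha_0^\top(x-x')\,(wg_0)(x)\,(wg_0)(x').$$
For that bump, (A3) and radial symmetry bound the absolute value below by
$$c\{1-(\alpha^\top\alpha_0)^2\}\gtrsim\|\alpha-\alpha_0\|^2.$$
Since $\alpha^\top\Psi_w(\alpha)=0$, the same absolute value is at most $\|\alpha-\alpha_0\|\|\Psi_w(\alpha)\|$. Together with (i), this proves (ii). ∎

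### A.2 Proof of Lemma 2

(i) By Hoeffding's inequality, each local block has error $\tilde O(\sqrt{J/n})$, and projection does not increase it. Thus
$$\big|\tau_j(\alpha)-\|\Psi(\alpha)\|\big|\lessapprox\sum_JJ^{-p_-}\sqrt{J/n}+n^{-2p_-}\lesssim n^{-1/2}.$$
Lemma 1 gives (3.2). Likewise, for arbitrary data, replacing one record changes $\tau_j$ by at most $C\sum_JJ^{-p_-}\sqrt J/n\lesssim1/n$.

(ii) Bernstein's inequality for trigonometric polynomials bounds the norm of (3.3) by $\tilde O(\sqrt L)$. At most $O(M_J)$ of the multipliers in (3.4) are nonzero.

In the first round, replacing a record changes $\tau_j^*$ by $O(1/n)$. Each multiplier therefore changes by $O\{1/(nh_J)\}$, while the clipping radius is $\tilde O(\sqrt Lh_J)$. In later rounds the multipliers are functions of the transcript. In both cases, the whole array has $\ell_2$ sensitivity $\tilde O(\sqrt{LM_J}/n)$.

The Gaussian mechanism and adaptive composition (Dwork and Roth, 2014) now give privacy. For a record on machine $j$, the other machines' messages are post-processing.

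(iii) The function $E(V\mid X=x)g_0(x)x^\gamma$ has compact support and gradient $O(1+|\gamma|)$. Integration by parts along $z$ gives $\|EF_{j,z}\|\lessapprox\sqrt L/J$. The bounded differences inequality gives $\|F_{j,z}-EF_{j,z}\|\lessapprox\sqrt{L/n}$ for all $j,z$. Clipping is thus inactive with high probability.

Under (3.2), points within $(C_1+1)/J$ of $\alpha_0$ have scores at most $C''h_J$ for a constant $C''$. Only $O(M_J)$ net points have scores at most $(C''+1)h_J$. For large $C_2$, the multiplier therefore equals one at all net points within $(C_1+1)/J$ of $\alpha_0$.

The server's pairing sums the Taylor series of $\phi_i$ at $z^\top X$, and the pairing sequence has bounded norm. This gives the stated answers and variances. ∎

### A.3 Proof of Lemma 3

Write $\eta=K^{1/2}(\sigma_K+N^{-1/2})$. The estimated series are within $\tilde O(\eta)$ in $L_2$ of the true series truncated to $|k|<2K$.

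Extend $f_0$ to a periodic $C^p$ function, and put $f^*=S_{K/8}f_0\in\mathcal H_K$. Then $\|f^*-f_0\|_\infty\lesssim K^{-p}$, and so
$$\|\rho_Y-f^*\rho_1\|_\infty+\|\rho_{XY}-f^*\rho_X\|_\infty\lesssim K^{-p}+\|\alpha-\alpha_0\|. \tag{A.1}$$

*Step 1: the link.* Let $z=\hat f_{K,\alpha}-f^*$, and let $\mathcal E$ be the right side of (3.6). Comparing the minimizer with $f^*$ gives $\|\Pi(z\rho_1)\|_2\lesssim\mathcal E$ for the weight $w_0$.

The function $z$ is bounded and has degree at most $K/8$. Since $\chi$ is smooth,
$$\|z\chi-\Pi(z\chi)\|_2\lesssim K^{-2p-q}. \tag{A.2}$$
Also, $\rho_1\ge0$ everywhere and $\rho_1\gtrsim1$ on the support of $\chi$. Hence
$$\|z\chi\|_2^2\lesssim\int z^2\chi\rho_1\lesssim\mathcal E\|z\chi\|_2+K^{-2p},$$
which proves (3.6).

*Step 2: the sketches.* Let $\bar c_k$ be the pooled empirical coefficients. For $J\le K_*$, their block norms are $\tilde O(J^{-p_-})$, because $J^{2p_-+1}\le N$.

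Given the data, the variables $J\mathcal B_w(a_{Ji},a'_{Ji})$, $i\le L_J$, are independent with mean $\sum_km_J(k)\mathcal B_w(\bar c_k,\bar c_k)$. They are products of sub-Gaussian variables, with subexponential norm
$$\tilde O(J^{-2p_-}+L_J\sigma_J^2)=\tilde O(J^{-2p_-}).$$
By Bernstein's inequality, their average has error $\tilde O(J^{-2p_-}L_J^{-1/2})=\tilde O(J^{-p_-}\sigma_J)$. The logarithm of $J^{-p_-}\sigma_J$ is convex in $\log J$, so
$$\max_{J\le K_*}J^{-p_-}\sigma_J\lessapprox T^{-1/2}+K_*^{-p-q}. \tag{A.3}$$

*Step 3: sampling error.* Put $\Psi_{w,K}=\sum_km(k/K)\mathcal B_w(c_k,c_k)$. By bilinearity,
$$\sum_km(k/K)\mathcal B_w(\bar c_k,\bar c_k)=\Psi_{w,K}+(\mathbb P_N-E)\varphi_{\alpha,K}+\tilde O(K/N),$$
where
$$\varphi_{\alpha,K}(x,y)=w(x)\{xyS_K\rho_1-yS_K\rho_X+S_K\rho_{XY}-xS_K\rho_Y\}(\alpha^\top x).$$
This function is uniformly within $O(K^{-1}+\|\alpha-\alpha_0\|)$ of $eG_w$. Hoeffding's inequality and $K^3\le N$ show that the empirical terms equal $\mathbb P_N(eG_w)$, up to the remainder in (3.7).

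*Step 4: the correction.* Put $D_K=\rho_XS_K\rho_1-\rho_1S_K\rho_X$. For $f\in\mathcal H_K$,
$$\int fD_K=\int\rho_X\{fS_K\rho_1-S_K(f\rho_1)\}.$$
The commutator in braces has $L_2$ operator norm $O(1/K)$, since $f$ is Lipschitz and the kernel of $S_K$ has first absolute moment $O(1/K)$. Its Fourier matrix involves only the frequencies $K/4<|k|<2K$. Replacing $\rho$ by $\hat\rho$ therefore costs
$$\tilde O\{K^{-1}(K^{-q}\eta+\eta^2)\}, \tag{A.4}$$
uniformly in $f$.

Next, write
$$D_K=(\rho_X-S_K\rho_X)S_K\rho_1-(\rho_1-S_K\rho_1)S_K\rho_X.$$
The first factors have spectrum in $|k|>K/2$. In $\Pi D_K$, we may therefore replace $S_K$ in the second factors by $S_K-S_{K/4}$. Hence $\|\Pi D_K\|_2\lesssim K^{-2q}$. Since $D_K$ is supported in $[-R,R]$, Step 1 and (A.2) give
$$\Big\|\int zD_K\Big\|=\Big\|\int z\chi D_K\Big\|\lesssim K^{-2q}\mathcal E+K^{-p-q}. \tag{A.5}$$
By (A.3), $\sigma_K\le K^{-p_+}$ and $q>1$, both (A.4) and (A.5) are covered by the right side of (3.7).

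*Step 5: bias.* We have
$$\Psi_{w,K}-\int f^*D_K=\int\{(\rho_{XY}-f^*\rho_X)S_K\rho_1-(\rho_Y-f^*\rho_1)S_K\rho_X\}.$$
Deleting $S_K$ on the right gives exactly $\Psi_w$. By (3.1) and (A.1), the difference is $O\{K^{-q}(K^{-p}+\|\alpha-\alpha_0\|)\}$. This proves (3.7). ∎

### A.4 Proof of the upper bounds in Theorem 1

Consider a round with scores of accuracy $h$. The definitions give
$$K_*^{-p-q}\asymp T^{-\frac{p+q}{2p_++1}}\vee N^{-\frac{p+q}{2p_-+1}}\vee(h^{d-1}/T)^\theta, \tag{A.6}$$
$$K_f^{-p}\asymp N^{-\frac p{2p+1}}\vee T^{-\frac p{2p+2}}\vee(h^{d-1}/T)^{\frac p{2p+d+1}}. \tag{A.7}$$
The first two exponents in (A.6) exceed $1/2$.

Let $K_0\le K\le K_*$. By Lemmas 1 and 3, a minimizer of the ideal $\|\hat\Psi_K\|$ over any set containing $\alpha_0$ has error at most
$$CK^{-p-q}+\mathcal E_*,\qquad \mathcal E_*=C'\ell^{C'}(K_*^{-p-q}+\Delta_*).$$
The constant $C$ here does not depend on $C_1$. Choose $K_0$ so that $CK^{-p-q}\le1/(4K)$ for $K\ge K_0$, and then take $C_1=4K_0$.

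Since $K_*^3\le N\wedge T$, we have $\mathcal E_*\lessapprox K_*^{-3/2}$. We may thus assume that $K_*\ge K_0$ and $\mathcal E_*\le1/(4K_*)$. Otherwise the right side of (A.6) is at least an inverse power of $\ell$, and any estimator satisfies the desired bound.

We now argue by induction on $K$. Each search set contains $\alpha_0$ and lies where the actual and ideal answers agree. Its minimizer therefore has error at most $1/(2K)$, so the next search set has the same two properties. It follows that, with high probability,
$$\|\hat\alpha-\alpha_0\|\lessapprox\Delta_*\vee(h^{d-1}/T)^\theta .$$

This error is $\tilde O(K_f^{-p})$, because $\theta\ge p/(2p+d+1)$. Apart from the same trivial case for $K_f$, it is at most $1/K_f$. Then (3.6) applies to the actual answers and gives $\|\chi(\hat f-f_0)\|_2\lessapprox K_f^{-p}$.

Start from Lemma 2(i), iterate $r$ times, and use (2.3). The ideal answers do not depend on earlier messages, so reuse of the data needs only a union bound. The losses are bounded, so the exceptional events contribute $O(1/N)$ to the risks. ∎

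### A.5 Proof of Lemma 4

*Step 1: waves.* For a power series $F=\sum F_\gamma x^\gamma$, put $\|F\|_*=\sum2^{|\gamma|}|F_\gamma|$. This norm is submultiplicative, and it controls each derivative of $F$ on $\mathbb B$. For bounded $z$, we have $\|e^{\mathrm iz^\top x}-1\|_*\lesssim\|z\|$.

Call a sum of boundedly many terms $F(x)e^{\mathrm i\eta a^\top x}$ with $\|F\|_*\lesssim\varsigma$ a *wave* of size $\varsigma$, direction $a$ and frequencies $\eta$. If its frequencies are $O(K)$ with $K\ge1$, its $C^q$ norm is $O(\varsigma K^q)$.

The directions $a_{u-1},a_u,\dots,a_r$ are within $O(b_u)$ of one another, and $K_ub_u\le1$. In an oscillation of frequency $O(K_u)$, we may therefore exchange any of these directions, or their convex combinations, at the cost of a factor with bounded $\|\cdot\|_*$ norm.

By induction, $g^{(u-1)}$, $f^{(u-1)}(a_u^\top x)$ and the function $\bar f$ at level $u$ are waves of size one and direction $a_{u-1}$. Their frequencies are fixed integer combinations of $\omega_1,\dots,\omega_{u-1}$.

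It follows that $\|g^{(u)}-g^{(u-1)}\|_{C^q}\lesssim\lambda_u$. Also $\|f^{(u)}-f^{(u-1)}\|_{C^p}\lesssim\lambda_u$. Hence all the laws belong to $\mathcal P$ for small $\lambda$.

*Step 2: cancellation.* In the product of the two perturbations in (4.2) at level $u$, the terms free of $\omega_u$ sum to
$$-\bar f(x)\sum_iA_iB_ix_i=f^{(u-1)}(a_{u-1}^\top x)-f^{(u-1)}(a_u^\top x).$$
Consequently, for each $y$, the difference $\nu_u-\nu_{u-1}$ is a wave of size $\lambda_uK_u^{-p_-}$ and direction $a_{u-1}$. All its frequencies have the form
$$k\omega_u+\eta,\qquad 1\le|k|\le2d, \tag{A.8}$$
where $\eta$ is a fixed integer combination of the earlier frequencies. The same holds for $\nu_u^\circ-\nu_{u-1}$.

Now compare these two waves. The terms whose amplitude contains a factor $v_i$ have size $\lambda_uK_u^{-p_+}$. The other terms depend on $v$ only through factors that change by $O(K_ub_u)$ in $\|\cdot\|_*$. Since $K_u^{-p_-}K_u^{1-p-q}\le K_u^{-p_+}$, the wave $\nu_u-\nu_u^\circ$ has size $\lambda_uK_u^{-p_+}$.

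Summing along the chain and using (4.1), the densities of $P'$ and $P_t^\circ$ differ by $O(\lambda K_1^{-2})=O(\lambda/n)$.

*Step 3: averaging over frequencies.* For a function $\varphi$ on $\mathbb B$ with $|\varphi|\le1$, put
$$\Phi(\xi)=\sum_\gamma4^{-|\gamma|}\Big|\int_{\mathbb B}\varphi(x)x^\gamma e^{\mathrm i\xi^\top x}dx\Big|^2.$$
Then $|\int\varphi Fe^{\mathrm i\xi^\top x}|^2\le\|F\|_*^2\Phi(\xi)$ for every $F$. In particular, $F$ may depend on all the random parameters.

Given $\mathcal G_{t-1}$, each $a_u$ with $u\ge t-1$ has density $O(b_{t-1}^{1-d})$ on the sphere, because averaging over caps does not increase the supremum of a density. Plancherel's identity, in one dimension and in $d$-dimensional polar coordinates, gives
$$\int\Phi(\omega a_u)\,d\omega\lesssim1,\qquad E\Big\{\int\Phi(\omega a_u)|\omega|^{d-1}d\omega\,\Big|\,\mathcal G_{t-1}\Big\}\lesssim b_{t-1}^{1-d}. \tag{A.9}$$

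Let $u\ge t$. Given the other parameters, a frequency (A.8) has density at most $1/K_u$ and absolute value at least $K_u/2$. The integral of $\varphi$ against a level-$u$ wave of size $\varsigma$ thus has conditional second moment at most
$$C\varsigma^2K_u^{-d}b_{t-1}^{1-d}=\frac{C\varsigma^2K_u^{-d}K_t^{2p_++d}}{T\lambda_{t-1}^{2d-2}}. \tag{A.10}$$
This is $O(\lambda^2/T)$ for $\nu_u-\nu_u^\circ$ when $u\ge t$. It is also $O(\lambda^2/T)$ for $\nu_u^\circ-\nu_{u-1}$ when $u>t$, since (4.1) gives $K_u^{2p_-+d}\ge K_t^{2p_++d}$.

Sum along the chain and over $y$. Normalization is harmless, because
$$|(P'-P)\varphi|\lesssim|(\nu'-\nu)\varphi|+|(\nu'-\nu)1|.\qquad∎$$

### A.6 Proof of Lemma 5

Replace the laws of $H_{t-1}$ under $P$ and $P'$ by its law under $Q$, keeping the two round-$t$ kernels. This accounts for the first two terms of the bound.

Given $H_{t-1}$, the machines' data and private seeds are independent across machines, so both kernels are products. It therefore suffices to bound the sum over machines of the expected squared Hellinger distances by $C\lambda^2$.

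*Step 1: one machine.* Let its records be $W_1,\dots,W_n$. Put
$$\Lambda=\prod_il(W_i),\qquad \Lambda'=\prod_il'(W_i),\qquad Z_t=E_Q(\Lambda\mid H_t),\qquad Z_t'=E_Q(\Lambda'\mid H_t).$$
The machine's two kernels have densities $Z_t/Z_{t-1}$ and $Z_t'/Z'_{t-1}$ relative to its kernel under $Q$.

By (a), $\pi_t=Z_t'/Z_t\asymp1$. Also $Z_{t-1}\gtrsim1$, either by (b) or because $Z_0=1$. Under $Q$ tilted by $\Lambda$, the process $\pi_t$ is a martingale with mean one. The expected squared Hellinger distance is thus
$$E_Q\frac{Z_t}{Z_{t-1}}\Big(\sqrt{\frac{\pi_t}{\pi_{t-1}}}-1\Big)^2\lesssim E_QZ_t(\pi_t-\pi_{t-1})^2\le E_Q\frac{(Z_t'-Z_t)^2}{Z_t}. \tag{A.11}$$

Write $\psi=l'-l$. Telescoping gives $\Lambda'-\Lambda=\sum_i\psi(W_i)\Gamma_i$, where $\Gamma_i$ depends only on the other records $W_{-i}$ and $0\le\Gamma_i\lesssim\Lambda$. Put $m_i=E_Q\{\psi(W_i)\mid H_t,W_{-i}\}$. Then
$$Z_t'-Z_t=E_Q\Big(\sum_i\Gamma_im_i\,\Big|\,H_t\Big).$$
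By the Cauchy–Schwarz inequality, the right side of (A.11) is at most
$$E_Q\frac{(\sum_i\Gamma_im_i)^2}{\Lambda}\lesssim n\sum_iE_Q\{\bar\Lambda(W_{-i})\,m_i^2\}, \tag{A.12}$$
where $\bar\Lambda(W_{-i})=\sup\prod_{k\ne i}l(W_k)$. By (b) or (c), $E_Q\bar\Lambda\lesssim1$.

*Step 2: one record.* Condition on $W_{-i}$. By privacy, the joint law of $(W_i,H_t)$ and the product of its marginals each exceed $e^\varepsilon$ times the other by at most $\delta$ on any event.

Clip their likelihood ratio to $[e^{-\varepsilon},e^\varepsilon]$. This writes the posterior of $W_i$ as $(1+\varphi)Q$ plus a signed remainder, with $|\varphi|\le2\varepsilon$. The total variation norm $\zeta$ of the remainder satisfies $\zeta\le4$ and $E(\zeta\mid W_{-i})\le2\delta$. Hence
$$|m_i|\le|(P'-P)\varphi|+\zeta\|\psi\|_\infty .$$

None of $\varphi$, $\zeta$ and $\bar\Lambda$ depends on the random pair $(P,P')$, so we may average over that pair first. By (a), the expectation of (A.12) is at most
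$$Cn^2(\varepsilon^2\lambda^2/T+\delta\lambda^2/n^2).$$
Summing over machines gives $C\lambda^2(1+s\delta)\lesssim\lambda^2$. ∎

### A.7 Proof of the lower bounds in Theorem 1

*Step 1: condition (c).* Take $Q=P_0^\circ$ and $P=P_1^\circ$. Then $l-1=\psi_0+\psi_1$, where
$$\psi_0=\frac{y(a_0-a_{-1})^\top x}{4+yx_1},\qquad \psi_1=\frac{d(P_1^\circ-P_0)}{dQ}.$$
Both functions are centered under $Q$, and $\prod l\le\exp(\sum\psi_0+\sum\psi_1)$.

The supremum of $\sum\psi_0$ is at most $n^{-1/2}$ times the norm of a sum of bounded centered vectors. Its exponential moments are therefore bounded.

The function $\psi_1$ is $O(K_1^{-p_-})$ and is Lipschitz in $(a_0,\omega_1)$ with a bounded constant. A $1/n$-net of these parameters has at most $K_1^C$ points, because $n\le K_1^2$. Hoeffding's lemma and Jensen's inequality, with $k=\log K_1$, give
$$E_Q\exp\Big(2\sup\sum\psi_1\Big)\lesssim\{K_1^C\exp(Ck^2nK_1^{-2p_-})\}^{1/k}\lesssim1,$$
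since $p_->1$. The Cauchy–Schwarz inequality proves (c).

*Step 2: the term $\Delta_r$.* We may assume $\Delta_r>\Delta_*$. Let $D_t$ be the largest value of $Ed_t(P',P_t^\circ)$ over the laws $P'$ that follow $P_t^\circ$ in (4.3). Then $D_0=0$.

Apply Lemmas 4 and 5 conditionally on $\mathcal G_{t-1}$, with $Q=P_{t-1}^\circ$ and $P=P_t^\circ$. This gives $D_t\le2D_{t-1}+C\lambda$, so $D_r\le1/4$ for small $\lambda$.

Under $P_r^\circ$, the transcript is independent of $a_r$ given $\mathcal G_r$. Any estimator is then at distance at least $cb_r$ from $a_r$ with probability at least $1/2$. Under $P_r$, the same event has prior-averaged probability at least $1/4$. Since $b_r\asymp\Delta_r$, the bound follows.

*Step 3: the third term of $\mathcal R_r^f$.* Define $K$ by $K^{2p+d+1}\Delta_{r-1}^{d-1}=T$. We may assume that $K^{-p}$ exceeds the other two terms. Then $K\Delta_{r-1}>1$, and $\Delta_{r-1}>\Delta_*$ by (2.3). The chain can thus be built through $P_{r-1}$. We have $K\ge\sqrt n$, and $K\ge K_{r-1}^{p+q}$ if $r\ge2$.

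Let $\chi_0\ne0$ be smooth and supported in $[0,1]$, with $d$ vanishing moments. Draw independent signs $\xi_k$ and a uniform shift $z\in[0,1]$. Append to the chain the law $P_\xi\in\mathcal P$ obtained from $P_{r-1}$ by adding
$$\lambda_rK^{-p}\sum_{|k|\le K/4}\xi_k\chi_0(Ku-k-z) \tag{A.13}$$
to the link. This changes the density by $\sum_k\xi_k\psi_k=O(\lambda/n)$, where $\psi_k$ comes from the $k$-th bump.

We claim that, for $t\le r$ and $|\varphi|\le1$,
$$\sum_kE\Big\{\Big(\int\varphi\psi_k\Big)^2\,\Big|\,\mathcal G_{t-1}\Big\}\lesssim\lambda_r^2K^{-2p-d}b_{t-1}^{1-d}. \tag{A.14}$$
Indeed, $g^{(r-1)}$ is a wave of size one and direction $a_{r-1}$, with frequencies $|\eta|\lesssim K^{1/2}$. For each of its terms and each $y$, sum over $k$, integrate over $z$ and apply Plancherel's identity. The result is at most
$$C\lambda_r^2K^{-2p-1}\int\Phi(\omega a_{r-1})\,\big|\hat\chi_0\{(\omega-\eta)/K\}\big|^2d\omega .$$
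The vanishing moments bound the last factor by $C\{(|\omega|/K)^{d-1}+K^{-d}\}$. Thus (A.9) gives (A.14).

For $t<r$, the right side of (A.14) is $O(\lambda^2/T)$, because $K^{2p+d}\ge K_t^{2p_++d}$. The signs are independent, so the conclusion of Lemma 4 extends to $P'=P_\xi$ for these $t$. The induction of Step 2 gives $Ed_{r-1}(P_\xi,P_{r-1}^\circ)\lesssim\lambda$.

Let $\xi'$ be $\xi$ with one uniformly chosen sign reversed. By (A.14),
$$E\big[\{(P_{\xi'}-P_\xi)\varphi\}^2\mid\mathcal G_{r-1}\big]\lesssim\lambda_r^2K^{-2p-d-1}b_{r-1}^{1-d}\le\lambda^2/T .$$
Apply Lemma 5 in round $r$ with $Q=P_{r-1}^\circ$. If $r=1$, condition (c) follows from the bound on $\psi_0$ in Step 1. We obtain $Ed_r(P_\xi,P_{\xi'})\lesssim\lambda$.

For small $\lambda$, every estimator therefore misclassifies a fixed fraction of the signs on average, even if it knows the other parameters. The bumps have disjoint supports in $[-1/2,1/2]$, and each has squared norm of order $K^{-2p-1}$. Assouad's argument gives the lower bound $cK^{-p}$.

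*Step 4: the remaining terms.* Suppose that two laws have total variation distance $\Delta\le C\lambda T^{-1/2}$. Changing the law of one record changes the probability $\pi$ of a transcript event by at most $\Delta(2\varepsilon\pi+\delta)$.

Iterate over the records of one machine, as in Karwa and Vadhan (2018). The resulting probabilities satisfy $\pi'\le e^{2n\varepsilon\Delta}(\pi+n\Delta\delta)$, in both directions. The squared Hellinger distance between these transcript laws is thus $O(n^2\varepsilon^2\Delta^2+n\Delta\delta)$.

Squared Hellinger distances between transcripts are subadditive over machines, up to a constant (Jayram, 2009; Braverman et al., 2016). We recall the argument. Let $v_S$ be the square root of the transcript density when the machines in $S$ use the second law. Factorization over machines gives $\|v_S-v_{S'}\|=\|v_{S\cup S'}-v_\emptyset\|$ for disjoint $S,S'$. For $k$ disjoint groups,
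$$\sum_{i<i'}\|v_{S_i}-v_{S_{i'}}\|^2\le k\sum_i\|v_{S_i}-v_\emptyset\|^2.$$
Hence some pairing of the groups multiplies $\sum_i\|v_{S_i}-v_\emptyset\|^2$ by at most $k/(k-1)$. Pad with empty groups and merge repeatedly. The product of these factors over $k=2,4,8,\dots$ is finite.

Changing all machines therefore gives squared Hellinger distance $O(T\Delta^2+N\Delta\delta)=O(\lambda)$.

Take the uniform design and the link $u/4$. Two indices at distance $\lambda T^{-1/2}$ give the term $T^{-1/2}$. The bumps (A.13) with $K^{2p+2}=T$ give $T^{-p/(2p+2)}$ by Assouad's argument.

Finally, use the same families with index distance $\lambda N^{-1/2}$ and with $K^{2p+1}=N$. Neighboring laws then have Kullback–Leibler divergence $O(\lambda^2)$ for the raw sample. This gives the two nonprivate terms. ∎

### A.8 Proof of Theorem 2

Here $T\asymp N^{1+\beta}$ and $\Delta_r\asymp N^{-(1+\beta)\Theta_r-\beta\mu^r/2}$. Part (ii) follows from Step 2 of Section A.7.

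Let $\beta>\beta_r$. By (A.6) and (2.3), in the last round
$$K_*^{-p-q}+T^{-1/2}\le N^{-1/2-c},\qquad N^c\le K_*\le N^{1/3} \tag{A.15}$$
for some $c>0$ and all large $N$.

*Step 1: choosing weights.* By the Arzelà–Ascoli theorem and identifiability, $\mathcal P$ is compact under weak convergence. Moreover, weak convergence within $\mathcal P$ implies convergence of $\alpha_0$ and uniform convergence of $f_0$, $f_0'$ and $g_0$. Thus $G_w$ and $G_*=f_0'(U)\tilde X$ depend continuously on the law, as elements of $L_2(\mathbb B)$. The matrices $A$ and $\Sigma$ are continuous as well. By (A2) and (A3), $A$ is uniformly positive definite on $\alpha_0^\perp$.

For a weight $w$ and a smooth function $\psi$, the weights $w_\pm(x)=w(x)\{\psi(\alpha_0^\top x)\pm1\}/2$ satisfy
$$G_{w_+}-G_{w_-}=\psi(U)G_w.$$
As $w$ increases to one, $G_w$ tends to $\pi(U)\tilde X$, where $\pi$ is the density of $U$. We can choose $\psi$ so that $\psi\pi$ approximates $f_0'$ in $L_2$. Hence, for every integer $k$ and every law, some pair of weights satisfies
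$$\|G_{w_+}-G_{w_-}-G_*\|_2<1/k. \tag{A.16}$$

The sets of laws on which a given pair satisfies (A.16) are open. By compactness, finitely many pairs serve all of $\mathcal P$. Include them in the family of weights.

With half of the privacy budget, also release finitely many moments of $(X,Y)$ by the Gaussian mechanism. By compactness, sufficiently many moments locate the law within any prescribed weak distance, with probability tending to one uniformly. The server can therefore select a pair satisfying (A.16). It can also estimate $A^+\Sigma A^+$ to within $1/k$. No additional round is needed.

*Step 2: linearization.* Let $\tilde\alpha$ minimize $\|\hat\Psi_{w_+,K_*}-\hat\Psi_{w_-,K_*}\|$ over the points of $\mathbb S$ within $1/K_*$ of $\hat\alpha$. With high probability, the answers are ideal on this set, and the set contains the $1/(2K_*)$-neighborhood of $\alpha_0$ on the sphere.

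Write $G=G_{w_+}-G_{w_-}$ and $D=E\{Gf_0'(U)X^\top\}$. By Lemma 1(i), (3.7) and (A.15), uniformly on this set,
$$\hat\Psi_{w_+,K_*}(\alpha)-\hat\Psi_{w_-,K_*}(\alpha)=\mathbb P_N(eG)-D(\alpha-\alpha_0)+o_{\mathbb P}(N^{-1/2}+\|\alpha-\alpha_0\|).$$
This holds simultaneously for the finitely many pairs.

We have $\alpha_0^\top G=0$, $D\alpha_0=0$ and $\|D-A\|\lesssim1/k$. For large $k$, the matrix $D$ is therefore uniformly invertible on $\alpha_0^\perp$. Comparing $\tilde\alpha$ with the normalization of $\alpha_0+D^+\mathbb P_N(eG)$ gives
$$\tilde\alpha-\alpha_0=D^+\mathbb P_N(eG)+o_{\mathbb P}(N^{-1/2}).$$

*Step 3: the selected pair.* Compute the moments in Step 1 from only the first $\lceil n^{3/4}\rceil$ records of each machine. They remain consistent because $n\to\infty$. These records form a vanishing fraction of the sample, so they contribute $o_{\mathbb P}(N^{-1/2})$ to $\mathbb P_N(eG_*)$ and to each of the finitely many averages $\mathbb P_N(eG)$.

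The remaining records are independent of the selected pair. Chebyshev's inequality and (A.16) then give
$$\limsup_{N\to\infty}\ \sup_{\mathcal P}\ \Pr\Big\{\sqrt N\,\big\|\tilde\alpha-\alpha_0-A^+\mathbb P_N(eG_*)\big\|>k^{-1/2}\Big\}\le C/k,$$
with $C$ independent of $k$. Letting $k\to\infty$ sufficiently slowly with $N$ proves the expansion and the consistency of the covariance estimator. The central limit theorem completes the proof. ∎
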